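# Representing the Risk-Averse: Strategyproof Party-Approval Elections that are Proportional with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional voting rules reward insincere voting, and for deterministic rules this conflict is known to be largely unavoidable. Lee (2018) raised the question of whether it persists for randomised rules when voters compare lotteries lexicographically, starting from the worst outcome.

We first consider elections in which voters approve parties and each party can fill any number of seats. For every $\varepsilon>0$ we construct an anonymous rule which is strategyproof for such voters and satisfies proportional justified representation (PJR) with probability at least $1-\varepsilon$. It perturbs a new deterministic rule which satisfies PJR and under which no unrepresented voter can gain by lying. A variant is strategyproof for expected-utility voters whose marginal utility falls geometrically at a known minimum rate, at the cost of logarithmically many seats per group.

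When voters approve individual candidates, we show that no strategyproof rule satisfies even justified representation with probability one, if there are $k\ge3$ seats, more than $k$ candidates, and $k$ divides the number of voters. If seats may be left vacant, a rule that is strategyproof for Lee's voters satisfies justified representation with probability at least $1-\varepsilon$. It also gives every cohesive group a constant fraction of its entitlement, up to a logarithmic term.

## 1 Introduction

> My scheme is only intended for honest men. – Jean-Charles de Borda, as quoted by Duncan Black in *The Theory of Committees and Elections* (1958).

Proportional representation (PR) promises each like-minded group of voters a share of the seats matching its share of the electorate. A voting rule sees only ballots, so the promise depends on voters reporting their preferences. Proportional rules give them a reason not to. A voter who conceals her support for a likely winner appears under-represented, and is compensated for it.

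Peters (2018) showed that no deterministic committee rule is strategyproof, weakly efficient and even minimally proportional. Delemazure et al. (2023) proved a similar result for anonymous deterministic rules when voters approve parties. Both theorems assume at least three seats, enough alternatives, and a divisibility condition on the number of voters.

Lee (2018) therefore asked only that *some* equilibrium be proportional. His voters are highly risk-averse: they first minimise the probability of having no representative, then the probability of having only one, and so on. His equilibria require them to sort themselves into groups of exactly one quota, and other equilibria of the same rule are not proportional. He left open whether a randomised rule could make sincere voting dominant for these voters. Such a rule would need no coordination and no knowledge of other voters' preferences.

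In this paper we construct such a rule for party elections, allowing an arbitrarily small probability that PJR fails. The rule runs $k$ separate elections, called *tiers*, on the same ballots. Each tier selects a set of parties, trading the number of voters it covers against a price per party. The price rises from tier to tier, and a party receives one seat for each tier that selects it. The tiers do not interact, so an unrepresented voter cannot use one to manipulate another. Nothing in the rule coordinates the number of seats they award, yet we prove that the total never exceeds $k$.

**Contributions.** There are $n$ voters, $m$ parties or candidates, and $k$ seats.

1. For party elections, we give a deterministic anonymous rule which satisfies PJR and is strategyproof for unrepresented voters (Theorems 1–3).
2. A perturbation of this rule makes sincere voting strictly dominant for Lee's voters, apart from those indifferent between all outcomes. Its unique costly voting equilibrium satisfies PJR with probability at least $1-\varepsilon$ (Theorem 4, our main result). If $n>k\ge2$ and voters have full-support beliefs about the other ballots, no perturbation is needed (Theorem 6).
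3. In party elections, lexicographic preferences can be replaced by expected utility. If each further seat is worth at most $e^{-\lambda}$ times the previous one, dominance holds with a loss of $O(\lambda^{-1}\log(nm/\varepsilon))$ seats per group (Theorem 5).
4. For candidate elections with vacancies allowed, we obtain justified representation and constant-factor proportionality, up to an additive logarithm and with probability $1-\varepsilon$ (Theorem 7). Probability one is impossible when $3\le k<m$ and $k$ divides $n$ (Theorem 8). This answers the exact form of Lee's question in the negative.

**Outline.** Section 2 sets out the model. Section 3 introduces the tiered rule, and Section 4 shows how it induces sincere voting. Section 5 treats candidate elections and Section 6 concludes. One probabilistic lemma is proved in the appendix.

### 1.1 Related literature

**Proportional representation axioms.** Justified representation is due to Aziz et al. (2017), and PJR and average satisfaction to Sánchez-Fernández et al. (2017). Brill et al. (2024) developed the party-approval model, which Lee also mentions as a reformulation of his own. In this model PJR coincides with its strengthenings PJR+ and FPJR (Gölz and Yaghoubizade 2026).

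**Strategyproofness for unrepresented voters.** The closest work is Delemazure et al. (2023), who introduced this property. They show that the approval version of the rule of Chamberlin and Courant (1983) is the only Thiele rule combining it with a weak form of justified representation. That rule is not proportional: with three seats and parties supported by four, one and one voters, it gives each party one seat. Their results leave open whether any rule with the property respects even the lower quotas of voters who support a single party. Theorems 1–3 settle this, with PJR. Each of our tiers is a priced Chamberlin–Courant election, and Lemma 1(b) is their argument, which rests on the strategyproofness of approval voting (Brams and Fishburn 1978).

**Randomisation and cautious voters.** Strategyproofness is compatible with fair shares in expectation (Bogomolnaia et al. 2005), and Aziz et al. (2023) combine ex-ante and ex-post fairness for sincere voters. We require both incentives and proportionality of the realised outcome. Hartman et al. (2025) and Sinay and Gonen (2026) measure how many ballots a voter must know before she can manipulate without risk. Our dominance results allow her to know all of them.

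**Implementation theory.** Eliciting preferences through a lottery held with small probability is a standard device of virtual implementation (Abreu and Sen 1991; Abreu and Matsushima 1992). Those mechanisms ask agents about one another's preferences. Ours uses ordinary approval ballots, and Lemma 2 identifies exactly the rules for which the device then works.

## 2 The model, risk aversion and strategyproofness

### 2.1 Model

Let $N$ be a set of $n$ voters, let $C$ be a set of $m\ge2$ alternatives, and let $k\ge1$ be the number of seats. Voter $i$ approves a set $A_i\subseteq C$ and submits a ballot $\hat A_i\subseteq C$. The ballot is *sincere* if $\hat A_i=A_i$. The empty ballot is an abstention.

An outcome $W$ assigns $W(c)$ seats to each $c\in C$, and we write $W(Y)=\sum_{c\in Y}W(c)$. We consider two kinds of election.

- In a *party election*, the $W(c)$ are non-negative integers summing to $k$.
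- In a *candidate election*, each $W(c)$ is $0$ or $1$, and they sum to at most $k$. Lee requires exactly $k$. Our impossibility result covers both conventions, while our positive result for candidates uses vacancies.

The *satisfaction* of voter $i$ is $u_i=W(A_i)$. She is *unrepresented* if $u_i=0$.

**Definition 1 (PJR).** Let $\ell$ be a positive integer. A group $X\subseteq N$ is *$\ell$-cohesive* if $|X|\ge\ell n/k$ and its members approve a common party or, in a candidate election, $\ell$ common candidates. An outcome satisfies *PJR* if $W(\bigcup_{i\in X}A_i)\ge\ell$ for every $\ell$ and every $\ell$-cohesive $X$. It satisfies *justified representation* (JR) if this holds for $\ell=1$.

A voting rule maps ballot profiles to lotteries over outcomes. It is *anonymous* if permuting the ballots does not change the lottery.

Except in Section 4.1, voters rank lotteries as in Lee (2018), by the *upward-lexicographic* extension. Voter $i$ prefers the lottery for which
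$$\big(\Pr[u_i=0],\ \Pr[u_i=1],\ \dots,\ \Pr[u_i=k]\big)$$
is lexicographically smaller.

A voter who approves nothing, or who approves every party in a party election, is indifferent between all outcomes. We call every other voter *interested*.

### 2.2 Strategyproofness and costly voting

**Definition 2 (Strategyproofness).** A rule is *strategyproof* if the sincere ballot is a best response to every profile of other ballots. It is *strictly strategyproof* if, for interested voters, it is always the unique best response.

**Definition 3 (Costly voting equilibrium; Lee 2018).** A *costly voting equilibrium* is a pure Nash equilibrium in which every voter for whom abstention is a best response abstains.

**Definition 4 (Strategyproofness for unrepresented voters).** A rule is *strategyproof for unrepresented voters* if the sincere ballot minimises $\Pr[u_i=0]$ against every profile of other ballots.

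For deterministic rules, Definition 4 is the notion of Delemazure et al. (2023). It says that a voter who is unrepresented when sincere remains unrepresented whatever she reports.

## 3 Proportional representation from independent tiers

Throughout, $q=n/(k+1)$ is the Droop quota. Given the ballots, let
$$z(S)=|\{i\in N:\hat A_i\cap S=\emptyset\}|$$
be the number of voters whom the set $S\subseteq C$ does not cover. The *cost* of $S$ at price $p$ is $p|S|+z(S)$.

Fix a linear order on the subsets of $C$ in which smaller sets come first. For a non-empty family $\mathcal F$ of subsets, let $\operatorname{select}(\mathcal F,p)$ be the first set in $\mathcal F$ of minimum cost at price $p$.

**Lemma 1.** *Fix $\mathcal F$ and $p>0$, and let $S=\operatorname{select}(\mathcal F,p)$.*

*(a) If $S\cup\{c\}\in\mathcal F$, then at most $p$ ballots contain $c$ and are disjoint from $S$.*

*(b) If voter $i$ is sincere and $S\cap A_i=\emptyset$, then the selected set remains disjoint from $A_i$ whichever ballot she submits instead.*

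*Proof.* (a) Otherwise adding $c$ would lower the cost.

(b) Suppose another ballot leads to a set $S'$ that meets $A_i$. Write $K$ and $K'$ for the costs under the sincere and the insincere ballot. The sincere ballot contributes $1$ to $z(S)$ and $0$ to $z(S')$, and any ballot contributes $0$ or $1$. Hence
$$K'(S)\le K(S)\le K(S')\le K'(S')\le K'(S).$$
All these costs are therefore equal, so $S$ and $S'$ both have minimum cost under both ballots. Each must then precede the other, which is impossible. ∎

Our rule has a *block size* $b\in\{1,\dots,k\}$. Only Section 4.1 uses $b>1$.

> **Algorithm 1: the tiered rule (party elections)**
>
> 1. Let $S_1=\operatorname{select}(2^C\setminus\{\emptyset\},\,bq)$.
> 2. For $t=2,\dots,\lfloor k/b\rfloor$, let $S_t=\operatorname{select}(2^C,\,tbq)$.
> 3. Give each party $b$ seats for every tier $S_t$ containing it.
> 4. Distribute any remaining seats, by any deterministic anonymous method, among the parties that already hold a seat.

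The rule can be computed in time $2^m\operatorname{poly}(n,m,k)$. Suppose that $b=1$, that every voter names one party, and that some party has more than $q$ votes. Then $S_t$ consists of the parties with more than $tq$ votes, so step 3 is the familiar allocation by Droop quotas. With general ballots the tiers need not be nested.

**Example.** Let $n=24$, $k=5$ and $b=1$, so $q=4$. Five voters approve $\{a\}$, seven $\{a,c\}$, seven $\{c,d\}$ and five $\{d\}$. At prices $4$ and $8$ the cheapest set is $\{a,d\}$. At price $12$ it is $\{c\}$, and at prices $16$ and $20$ it is empty. Parties $a$ and $d$ receive two seats each and $c$ receives one.

We must first show that step 3 does not overfill the house. Bounding the tiers separately gives $|S_t|\le(k+1)/t$ when $b=1$, which allows about $k\ln k$ seats. The idea of the proof is that $|S_t|$ is a slope of the minimum cost, viewed as a function of the price. This function is concave and lies between $0$ and $n$, so its slopes have a bounded sum.

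**Theorem 1.** *The tiered rule is well defined: $b\sum_t|S_t|\le k$.*

*Proof.* Suppose first that no party appears on more than $bq$ ballots. Then, in every tier, deleting a party from a set does not increase its cost. Smaller sets come first, so $S_1$ is a singleton and all other tiers are empty. Step 3 awards $b\le k$ seats.

Now suppose some party appears on more than $bq$ ballots. Its singleton is strictly cheaper than $\emptyset$ at price $bq$, so $S_1$ has minimum cost among all subsets of $C$. For $t\ge0$ define
$$F_t=\min_{S\subseteq C}\big(tbq|S|+z(S)\big).$$
Evaluating $S_t$ at the price of the previous tier gives
$$F_{t-1}\le(t-1)bq|S_t|+z(S_t)=F_t-bq|S_t|. \tag{1}$$

Let $r$ be the last tier with $S_r\ne\emptyset$. The empty set costs $n$, and we claim $F_r<n$. For $r=1$ this was just observed. For $r\ge2$ it holds because $S_r$ was selected although $\emptyset$ precedes it. Summing (1) and using $F_0\ge0$,
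$$bq\sum_{t=1}^r|S_t|\le F_r-F_0<n=(k+1)q.$$
So the integer $b\sum_t|S_t|$ is less than $k+1$. ∎

Proportionality follows because a group larger than $\ell$ quotas cannot be ignored by any tier whose price is at most $\ell q$.

**Theorem 2.** *Let $\ell$ be a positive integer, and let $X$ be a group of more than $\ell q$ sincere voters who approve a common party. Whatever the other ballots, the tiered rule gives*
$$W\Big(\bigcup_{i\in X}A_i\Big)\ge b\lfloor\ell/b\rfloor\ge\ell-b+1.$$
*If $b=1$, the average satisfaction in $X$ also exceeds $(\ell-1)/2$. In particular, with $b=1$ the sincere outcome satisfies PJR.*

*Proof.* Since $\ell q<n$, we have $\ell\le k$. Let $t\le\lfloor\ell/b\rfloor$. By Lemma 1(a), applied to the common party, $S_t$ leaves at most $tbq\le\ell q<|X|$ members of $X$ uncovered. So tier $t$ awards $b$ seats to a party approved within $X$. Summing over $t$ proves the first claim.

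For $b=1$, tier $t$ covers a fraction at least $1-tq/|X|>1-t/\ell$ of $X$. The average satisfaction therefore exceeds $\sum_{t=1}^{\ell}(1-t/\ell)=(\ell-1)/2$.

Finally, an $\ell$-cohesive group has at least $\ell n/k>\ell q$ members. ∎

### 3.1 Can an unrepresented voter gain by lying?

Rules such as GreedyMonroe remove or reweight ballots as seats are filled. A lie about one seat can then change who competes for the next. Every tier of our rule uses the original ballots, which closes this channel.

**Theorem 3.** *For every block size, the tiered rule is strategyproof for unrepresented voters.*

*Proof.* By step 4, the parties holding seats are exactly those in $\bigcup_tS_t$. If a sincere voter $i$ is unrepresented, every $S_t$ is disjoint from $A_i$. The family and price of each tier do not depend on the ballots. By Lemma 1(b), every tier remains disjoint from $A_i$ after any change to her ballot. ∎

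## 4 Sincere and proportional outcomes: Existence

A represented voter may still gain seats by lying. We deter her by making every lie carry a small risk of leaving her unrepresented.

Let the set of *options* be $O=C$ in a party election. In a candidate election let $O=C\cup\{\circ\}$, where $\circ$ stands for electing nobody and appears on no ballot.

A *duel* draws a voter and a pair of distinct options, uniformly and independently. If her ballot contains exactly one of the two, that option wins. Otherwise a fair coin decides. A winning party takes all $k$ seats, and a winning candidate is the only one elected.

For a rule $f$ and $\varepsilon\in(0,1)$, let $f^\varepsilon$ hold a duel with probability $\varepsilon$ and apply $f$ otherwise. Put
$$\kappa=\frac{\varepsilon}{nm(m+1)}.$$

We use the following observation twice. If voter $i$ is interested and $\hat A_i\ne A_i$, there are options $a$ and $x$ with
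$$a\in A_i,\qquad x\notin A_i,\qquad\text{and}\qquad(a\notin\hat A_i\ \text{ or }\ x\in\hat A_i). \tag{2}$$
One of them is an alternative on which the two sets differ. The other exists because $\emptyset\ne A_i\ne O$.

**Lemma 2.** *Suppose $f$ is strategyproof for unrepresented voters. Under $f^\varepsilon$, any insincere ballot of an interested voter $i$ increases $\Pr[u_i=0]$ by at least $\kappa$. Hence $f^\varepsilon$ is strictly strategyproof.*

*Conversely, every pointwise limit of strategyproof rules is strategyproof for unrepresented voters.*

*Proof.* When $f$ is applied, the lie does not decrease $\Pr[u_i=0]$. In a duel, the ballot of $i$ affects her satisfaction only if she is drawn together with one approved and one disapproved option. On every such pair the sincere ballot makes the approved option win.

On the pair $\{a,x\}$ from (2), the lie makes $x$ win with probability at least $1/2$. There are at most $m(m+1)/2$ pairs. The total increase is therefore at least
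$$\varepsilon\cdot\frac1n\cdot\frac{2}{m(m+1)}\cdot\frac12=\kappa.$$
Since $\Pr[u_i=0]$ is the first coordinate that the voter compares, she strictly prefers the sincere ballot.

For the converse, under a strategyproof rule the sincere ballot minimises $\Pr[u_i=0]$. These weak inequalities are preserved in the limit. ∎

**Remark 1.** The converse shows that risk aversion and a rare lottery cannot repair an arbitrary rule. The rules that can be made strategyproof by arbitrarily small perturbations are exactly those of Definition 4. By the characterisation of Delemazure et al. (2023), Proportional Approval Voting is not among them.

We can now prove our main result.

**Theorem 4.** *Consider a party election with upward-lexicographic voters, and let $f$ be the tiered rule with $b=1$. For every $\varepsilon\in(0,1)$, the rule $f^\varepsilon$ is anonymous and strictly strategyproof, and has a unique costly voting equilibrium. Both under sincere voting and in this equilibrium, the outcome satisfies PJR with respect to the true preferences with probability at least $1-\varepsilon$.*

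*Proof.* Anonymity is immediate, and strict strategyproofness follows from Theorem 3 and Lemma 2. An interested voter's unique best response is therefore her sincere, non-empty ballot. An indifferent voter has abstention as a best response. So there is exactly one costly voting equilibrium, in which interested voters are sincere and the others abstain.

With probability $1-\varepsilon$ there is no duel. In this event the sincere outcome satisfies PJR by Theorem 2. For the equilibrium outcome, let $X$ be $\ell$-cohesive. If some member of $X$ approves every party, then $W(\bigcup_{i\in X}A_i)=k\ge\ell$. Otherwise all members of $X$ are interested, hence sincere, and Theorem 2 applies again. ∎

### 4.1 Moderate risk aversion

Lexicographic preferences are extreme, so we now let voters maximise expected utility. A voter's utility $U$ is a function of her satisfaction, with increments $\Delta_u=U(u)-U(u-1)$. For $\lambda>0$, call her *$\lambda$-risk-averse* if
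$$\Delta_1>0\qquad\text{and}\qquad0\le\Delta_{u+1}\le e^{-\lambda}\Delta_u\quad\text{for }1\le u<k.$$
This includes constant absolute risk aversion with any coefficient at least $\lambda$. Utilities may differ across voters, and the rule needs to know only $\lambda$.

Awarding seats in blocks ensures that a voter who is represented at all has at least $b$ seats. What she can gain by lying is then exponentially small in $b$, while what she risks is not.

**Theorem 5.** *Consider a party election with $\lambda$-risk-averse voters. Let $\varepsilon\in(0,1)$, let*
$$b=\big\lceil\lambda^{-1}\ln(1+nm(m+1)/\varepsilon)\big\rceil,$$
*and suppose $b\le k$. If $f$ is the tiered rule with block size $b$, then $f^\varepsilon$ is strictly strategyproof. Under sincere voting, with probability at least $1-\varepsilon$, every $\ell$-cohesive group $X$ has $W(\bigcup_{i\in X}A_i)\ge\ell-b+1$.*

*Proof.* The representation claim follows from Theorem 2.

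Fix an interested voter and the other ballots. Let $\pi$ and $\pi'$ be her probabilities of being unrepresented under the sincere ballot and under a lie. By Theorem 3 and Lemma 2, $\pi'\ge\pi+\kappa$.

Put $D=U(b)-U(0)>0$. Her satisfaction is always either $0$ or at least $b$. So her expected utility is at least $U(b)-\pi D$ when she is sincere, and at most $U(k)-\pi'D$ when she lies. It suffices to show that $U(k)-U(b)<\kappa D$.

Let $\theta=e^{-\lambda b}$, so that $\theta\le\kappa/(1+\kappa)$. Since $\Delta_{u+b}\le\theta\Delta_u$, the $r$-th block of $b$ increments after the first block sums to at most $\theta^rD$. There are finitely many blocks, so
$$U(k)-U(b)<\frac{\theta}{1-\theta}\,D\le\kappa D.\qquad∎$$

If $b>k$ the seat guarantee is vacuous, and the duel alone is strictly strategyproof. If $\lambda\ge\ln(1+1/\kappa)$ then $b=1$, and exact PJR holds with probability at least $1-\varepsilon$ at a finite level of risk aversion.

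### 4.2 Is the lottery needed?

Anonymous deterministic rules cannot combine dominant strategies with PJR when $k\ge3$, $m\ge4$ and $2k$ divides $n$ (Delemazure et al. 2023, Theorem 2). However, a voter's uncertainty about the other ballots can do the work of the duel.

**Theorem 6.** *Consider a party election with $n>k\ge2$ and the deterministic tiered rule with $b=1$. Suppose an interested upward-lexicographic voter assigns positive probability to every profile of other ballots. Then her sincere ballot is her unique best response.*

*Consequently, for such voters sincere voting is a Bayes–Nash equilibrium under every full-support prior on preference profiles, and its outcome always satisfies PJR.*

*Proof.* By Theorem 3, no lie turns voter $i$ from unrepresented to represented. It therefore suffices to find, for each lie, one profile of other ballots at which it does the opposite.

Take $a$ and $x$ as in (2). Let all other voters report $\{a,x\}$, except that one of them reports $\{x\}$ if $\{a\}$ precedes $\{x\}$ in the fixed order. Note that $q\ge1$ and $n\ge3$.

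Whatever $i$ reports, $\{x\}$ costs at most $tq+1$ in tier $t$. A singleton other than $\{a\}$ and $\{x\}$ costs at least $tq+n-1>tq+1$. A larger set costs at least $2tq\ge tq+1$ and comes after $\{x\}$. So each tier selects $\emptyset$, $\{a\}$ or $\{x\}$.

By the choice of the other ballots, $\{a\}$ beats $\{x\}$, tie-breaking included, exactly when the ballot of $i$ contains $a$ and not $x$. The sincere ballot therefore gives $S_1=\{a\}$. By (2), the lie gives every seat to $x$.

The final claim follows from this and Theorem 2. ∎

## 5 Candidate elections

A candidate selected by several tiers can fill only one seat. Removing earlier winners from later tiers would make the tiers interact again. Instead we split the candidates at random, independently of the ballots, and give each part its own tier. The splits are nested, which preserves the seat bound.

> **Algorithm 2: the tree rule (candidate elections)**
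>
> 1. Let $J=\lfloor\log_2k\rfloor$. Give each candidate an independent, uniformly random label in $\{0,1\}^J$.
> 2. For each level $j=0,\dots,J$ and each $\sigma\in\{0,1\}^j$, let $C_\sigma$ be the set of candidates whose label begins with $\sigma$. Let
> $$S_\sigma=\operatorname{select}\big(2^{C_\sigma},\,(2^{j+1}-1)q\big).$$
> 3. Elect the union of all the sets $S_\sigma$, leaving any other seats vacant.

To control all cohesive groups at once we use the following inequality, proved in the appendix.

**Lemma 3.** *Assign each element of a finite set $C$ independently and uniformly to one of $B$ parts $C_1,\dots,C_B$. For any functions $g_1,\dots,g_B:2^C\to[0,\infty)$,*
$$\mathbb E\prod_{s=1}^Bg_s(C_s)\le\prod_{s=1}^B\big(\mathbb E\,g_s(C_s)^2\big)^{1/2}.$$

**Theorem 7.** *Consider a candidate election with upward-lexicographic voters in which seats may be left vacant. Let $f$ be the tree rule and let $\varepsilon\in(0,1)$. Then $f^{\varepsilon/2}$ elects at most $k$ candidates, and is anonymous and strictly strategyproof.*

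*Under sincere voting, with probability at least $1-\varepsilon$, the outcome satisfies JR and, simultaneously for all $\ell$, every $\ell$-cohesive group has average satisfaction at least*
$$\frac{\ell}{16}-2\ln\frac{2k^2}{\varepsilon}.$$

*Proof.* **Seats.** Fix the labels. Let $F_\sigma$ be the cost of $S_\sigma$, and let $\bar F_j$ be the mean of $F_\sigma$ over level $j$.

Let $\sigma$ have length $j\ge1$, and let $\tau$ be its prefix of length $j-1$. Then $S_\sigma\subseteq C_\tau$, and the prices at the two levels differ by $2^jq$. Hence $F_\tau\le F_\sigma-2^jq|S_\sigma|$. Averaging over $\sigma$ gives
$$q\sum_{\sigma\in\{0,1\}^j}|S_\sigma|\le\bar F_j-\bar F_{j-1}.$$
This also holds for $j=0$ if we set $\bar F_{-1}=0$.

Every $F_\sigma$ is at most $n$, with strict inequality if $S_\sigma\ne\emptyset$. If anybody is elected, sum up to the last level with a non-empty selection. This gives $q\sum_\sigma|S_\sigma|<n$, so at most $k$ candidates are elected.

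**Incentives and JR.** For fixed labels, Lemma 1(b) applies to every $S_\sigma$, as in Theorem 3. Averaging over the labels shows that $f$ is strategyproof for unrepresented voters. Lemma 2 then gives strict strategyproofness. Anonymity is immediate.

Level $0$ selects from all of $C$ at price $q<n/k$. By Lemma 1(a), every sincere outcome of $f$ satisfies JR.

**Expected satisfaction.** Let $v_{ij}$ be the number of sets $S_\sigma$ at level $j$ that meet $A_i$, and let $\mu_{ij}=\mathbb E\,v_{ij}$. These sets are disjoint, so $u_i\ge v_{ij}$ under $f$.

The claimed bound is negative for $\ell\le2$, so let $X$ be $\ell$-cohesive with $\ell\ge3$. Choose $B=2^j$ with $\ell/6<B\le\ell/3$. Then $j\le J$, since $\ell\le k$.

Each part at level $j$ contains a common candidate of $X$ with probability at least $1-(1-1/B)^\ell\ge1-e^{-3}$. When it does, Lemma 1(a) shows that its selection leaves fewer than $2Bq<2B|X|/\ell$ members of $X$ uncovered. Since $y(1-2y)\ge1/9$ on $[1/6,1/3]$,
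$$\frac1{|X|}\sum_{i\in X}\mu_{ij}\ge(1-e^{-3})\,B\Big(1-\frac{2B}{\ell}\Big)\ge(1-e^{-3})\frac{\ell}{9}\ge\frac{\ell}{10}. \tag{3}$$

**All groups at once.** Let $\gamma=1-1/e$. Fix a voter $i$ and a level $j$, and let $h_\sigma$ indicate that $S_\sigma$ meets $A_i$. Given the ballots, $h_\sigma$ is a function of $C_\sigma$ alone. By Lemma 3,
$$\mathbb E\,e^{-v_{ij}/2}\le\prod_\sigma\big(\mathbb E\,e^{-h_\sigma}\big)^{1/2}=\prod_\sigma\big(1-\gamma\,\mathbb E\,h_\sigma\big)^{1/2}\le e^{-\gamma\mu_{ij}/2}.$$
Hence the random variable
$$M_j=\frac1n\sum_{i\in N}e^{(\gamma\mu_{ij}-v_{ij})/2}$$
has expectation at most $1$. There are $J+1\le k$ levels. By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $M_j\le2k/\varepsilon$ at every level.

On this event, Jensen's inequality gives, for every level $j$ and every group $X$ with $|X|\ge n/k$,
$$\exp\Big(\frac1{2|X|}\sum_{i\in X}(\gamma\mu_{ij}-v_{ij})\Big)\le\frac n{|X|}M_j\le\frac{2k^2}{\varepsilon}.$$
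Together with (3) and $\gamma/10>1/16$, this is the claimed bound. The duel adds a failure probability of at most $\varepsilon/2$. ∎

### 5.1 An impossibility result for probability one

The failure probability in Theorem 7 cannot be removed. Suppose that three groups share a candidate $x$ and that each also has a candidate of its own. We show that two such groups already secure $x$, so each of the three can free-ride on the other two. The starting profile is that of Peters (2018), whose argument concerns deterministic rules.

**Theorem 8.** *Consider candidate elections with upward-lexicographic voters, where $k\ge3$, $m\ge k+1$ and $k$ divides $n$. Whether or not vacancies are allowed, no strategyproof rule satisfies JR with probability one at every sincere profile. The same therefore holds for PJR.*

*Proof.* Suppose there is such a rule. Apply it after a uniformly random relabelling of the candidates, and then undo the relabelling. This preserves JR. It also preserves strategyproofness, because a sum of lexicographically non-negative vectors is lexicographically non-negative. We may therefore assume that the rule treats candidates symmetrically.

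Take distinct candidates $x,a_1,\dots,a_k$, and split the voters into groups $G_1,\dots,G_k$ of size $n/k$. For $I\subseteq\{1,2,3\}$, let $A^I$ be the profile in which $G_j$ approves $\{x,a_j\}$ if $j\in I$, and $\{a_j\}$ otherwise. Let $r(I)$ be the probability that $x$ is elected at $A^I$. By JR, $a_j$ is elected whenever $j\notin I$, and at least one of $x$ and $a_j$ is elected whenever $j\in I$.

We claim that, for $j\in I$,
$$\Pr\nolimits_{A^I}[x\text{ and }a_j\text{ are both elected}]\ge r(I\setminus\{j\}). \tag{4}$$
Move from $A^{I\setminus\{j\}}$ to $A^I$ by changing the ballots in $G_j$ one at a time. By strategyproofness, each change weakly improves the lottery for a voter who approves $\{x,a_j\}$. At both ends her satisfaction is $1$ or $2$, and at the start it is $2$ with probability $r(I\setminus\{j\})$. Transitivity gives (4).

If $I=\{j\}$, then $k-1$ seats are forced and the last goes to $x$ or $a_j$. Exchanging these two candidates leaves the profile unchanged, so $r(I)=1/2$.

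If $|I|=2$, then $k-2$ seats are forced, so the two events in (4) are disjoint. Each has probability at least $1/2$, and hence $r(I)=1$.

If $I=\{1,2,3\}$, then (4) shows that $x,a_1,a_2,a_3$ are all elected with probability one. So are $a_4,\dots,a_k$. This requires $k+1$ seats, a contradiction. ∎

## 6 Conclusion and outlook

In party elections, Lee's risk-averse voters can be represented proportionally without coordinating on an equilibrium. The tiered rule satisfies PJR and gives unrepresented voters no reason to lie. An arbitrarily rare lottery makes sincerity dominant, and when $n>k\ge2$ full-support uncertainty about other voters makes it optimal without any lottery. For voters with geometrically falling marginal utility, the dominance result holds at a logarithmic cost in seats.

Our results for candidate elections are less complete. Exact proportionality with probability one is impossible in general, and our positive result is approximate and uses vacancies. We do not know whether a strategyproof rule can achieve PJR there with probability $1-\varepsilon$ for every $\varepsilon$. By Lemma 2, this is equivalent to the existence of a randomised PJR rule that is strategyproof for unrepresented voters. For party elections, it remains open whether Theorem 4 holds with $\varepsilon=0$, with extended justified representation in place of PJR, or in time polynomial in the number of parties.

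## A Appendix

### A.1 Omitted proof from Section 5

We use the following theorem of Carlen, Lieb and Loss (2006). If a $B\times B$ matrix $R$ has rows $R_1,\dots,R_B$, then its permanent satisfies
$$|\operatorname{per}R|\le\frac{B!}{B^{B/2}}\prod_{s=1}^B\|R_s\|_2.$$

*Proof of Lemma 3.* Let $\alpha_s,\beta_s\ge0$, and take $R_s=(\alpha_s,\beta_s,\dots,\beta_s)$. Then $\operatorname{per}R=(B-1)!\sum_s\alpha_s\prod_{s'\ne s}\beta_{s'}$, so the theorem gives
$$\frac1B\sum_{s=1}^B\alpha_s\prod_{s'\ne s}\beta_{s'}\le\prod_{s=1}^B\Big(\frac{\alpha_s^2+(B-1)\beta_s^2}{B}\Big)^{1/2}. \tag{5}$$

We argue by induction on $|C|$. If $C$ is empty, the two sides of the lemma are equal. Otherwise fix $c\in C$ and put $C_s'=C_s\setminus\{c\}$. For $Y\subseteq C\setminus\{c\}$ define
$$g_s'(Y)=\Big(\frac{g_s(Y\cup\{c\})^2+(B-1)\,g_s(Y)^2}{B}\Big)^{1/2}.$$

Condition on $C_1',\dots,C_B'$, and apply (5) with $\alpha_s=g_s(C_s'\cup\{c\})$ and $\beta_s=g_s(C_s')$. The conditional expectation of $\prod_sg_s(C_s)$ is then at most $\prod_sg_s'(C_s')$. By the induction hypothesis,
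$$\mathbb E\prod_sg_s(C_s)\le\mathbb E\prod_sg_s'(C_s')\le\prod_s\big(\mathbb E\,g_s'(C_s')^2\big)^{1/2}.$$
Finally, $\mathbb E\,g_s'(C_s')^2=\mathbb E\,g_s(C_s)^2$, because $c$ lies in $C_s$ with probability $1/B$, independently of $C_s'$. ∎
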